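# The optimal value of an indefinite quadratic program under a Gaussian perturbation of its matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expected optimal value of an arbitrary quadratic program, with nonempty feasible region in the unit ball of $R^n$, when a matrix from the Gaussian orthogonal ensemble is added to its quadratic term. Up to an error $o(\sqrt n)$, which is uniform in the data and negligible compared with the norm of the perturbation, it equals the value of a control problem in which only the linear term is perturbed. The result holds for every continuous objective on every compact subset of the ball. It extends the Parisi formula of spin glass theory to arbitrary feasible sets, for which the usual formula can fail. For unbounded feasible regions satisfying the Slater condition, it decides with high probability, outside a window of the same order, whether the perturbed optimal value is finite and continuous or equals $-\infty$.

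**Key words:** Indefinite quadratic programming, optimal value function, Gaussian perturbation, Parisi formula, log-concavity

## 1. Introduction

The stability theory of quadratic programming asks how the optimal value responds to errors in the data. For a symmetric $n\times n$ matrix $D$, an $m\times n$ matrix $A$ and vectors $c\in R^n$, $b\in R^m$, let $\varphi(D,A,c,b)$ be the optimal value of the problem

$$\min f(x,c,D):=c^Tx+\tfrac12x^TDx,\qquad x\in\Delta(A,b):=\{x: Ax\ge b\}. \tag{1}$$

Tam [19, Theorem 2.1] proved that $\varphi$ is continuous at a point where it is finite if and only if

(a) the system $Ax>b$ is solvable, and

(b) $x^TDx>0$ whenever $Ax\ge0$ and $x\ne0$.

That paper shows that indefinite perturbations of $D$ behave differently from the convex ones of Best and Ding [4]. It ends by setting the function of all the data beside the better understood function of $(c,b)$ alone.

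Continuity concerns arbitrarily small errors. We ask what the optimal value becomes when the error in $D$ is random and may be as large as $D$ itself. Let $G$ belong to the Gaussian orthogonal ensemble: $G$ is symmetric, and its entries on and above the diagonal are independent centered Gaussians, of variance 2 on the diagonal and 1 above it. Its norm is about $2\sqrt n$.

For minimization of $x^TGx$ over the vertices of a cube, the answer is Parisi's formula [15], proved by Guerra [9] and Talagrand [17] and brought to zero temperature by Auffinger and Chen [2]. There are versions for spheres [18], for more general product spaces [14, 6], and for objectives with a term depending on finitely many empirical averages [7]. Mourrat [13] rewrote the formula as an optimization over martingales; see [5] for the ground state. These results rely on a product or spherical structure, which problem (1) does not have.

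In this paper we remove all structural assumptions. Let $T$ be a nonempty compact subset of the unit ball. An *admissible system* for $T$ consists of an $n$-dimensional Brownian motion $(W_s)_{0\le s\le1}$ relative to some filtration, a progressively measurable process $u_s$ in the unit ball, and a random vector $X\in T$ such that, with $\tau=\|X\|^2$, almost surely

$$\int_t^\tau\|X-u_s\|^2\,ds\le\tfrac12(\tau-t)^2\qquad\text{for all }t\in[0,\tau]. \tag{2}$$

Thus $u_s$ is a forecast of $X$ made at time $s$, and (2) limits the forecast error. We prove that, for every continuous $f:T\to R$,

$$E\min_{x\in T}\Big\{f(x)+\tfrac12x^TGx\Big\}=\inf E\big[f(X)+X^TW_\tau\big]+o(\sqrt n), \tag{3}$$

where the infimum is over admissible systems and the error is uniform in $T$ and $f$. For problem (1), this reduces a perturbation of $D$ to a perturbation of $c$.

Section 2 shows that the Parisi formula holds, to any prescribed accuracy, on any finite subset of a sphere once the set is cut into a bounded number of pieces. Section 3 proves (3), applies it to $\varphi$ and to condition (b), and shows that the usual Parisi formula can fail. Section 4 contains concluding remarks.

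We use Guerra's interpolation [9], with a path chosen adaptively as in Barbier and Macris [3]. As in Mourrat [12], the task is to show that an overlap is nearly determined by a level in a hierarchy. Our key observation is that the disorder is log-concave *conditionally on the sampled point*. It was suggested by the concavity property of transitive systems in Chen, Ho and Issa [6]. We do not use ultrametricity or any known case of the Parisi formula.

Besides standard Gaussian and stochastic calculus, the proofs use three facts.

**(F1)** A marginal of a log-concave function is log-concave [16].

**(F2)** Let $\xi$ have density proportional to $\exp(-\|\xi\|^2/2-U(\xi))$ with $U$ convex, and let $g$ be $l$-Lipschitz. Then $E\exp(t(g(\xi)-Eg(\xi)))\le\exp(t^2l^2/2)$ for all real $t$ [10]. The expected maximum of $N$ centered variables obeying this bound is at most $l\sqrt{2\log N}$.

**(F3)** Condition a Brownian motion $W$ on an event of probability $p>0$ determined by its path on $[0,r]$. Then $W_s=\tilde W_s+\int_0^sv_t\,dt$, where $\tilde W$ is a Brownian motion in the same filtration and $E\int_0^r\|v_t\|^2dt=2\log(1/p)$ (Föllmer's drift; see [11]).

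Vectors carry the Euclidean norm and matrices the operator norm. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\preceq$ for the semidefinite order. Constants in $O(\cdot)$ are absolute.

## 2. A Parisi formula for an arbitrary finite set

In this section $0<r\le1$, $\beta>0$, $S$ is a nonempty finite subset of the sphere $\|x\|^2=r$, and $h:S\to R$ is arbitrary. As is customary for spin glasses, we maximize.

Put $H(x)=\frac12x^TGx$ and $R(x,y)=x^Ty$. Functions on $S\times S$ are viewed as matrices but are multiplied entrywise, so $H$ has covariance $R^2/2$. Define

$$M(S)=E\max_{S}(h+H),\qquad F(S)=\beta^{-1}E\log\sum_{x\in S}e^{\beta(h(x)+H(x))}.$$

Both are expectations of $2^{-1/2}$-Lipschitz functions of a standard Gaussian vector, and

$$M(S)\le F(S)\le M(S)+\beta^{-1}\log|S|. \tag{4}$$

An *order parameter* is a nondecreasing step function $\gamma:[0,r]\to[0,\beta]$. Let $\Phi$ solve

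$$\partial_s\Phi+\tfrac12\big(\operatorname{tr}\nabla^2\Phi+\gamma\|\nabla\Phi\|^2\big)=0,\qquad \Phi(r,z)=\beta^{-1}\log\sum_{x\in S}e^{\beta(h(x)+x^Tz)}. \tag{5}$$

Explicitly, if $\gamma=\zeta$ on $(s,t)$, then $\Phi(s,z)=\zeta^{-1}\log E\exp(\zeta\Phi(t,z+W_{t-s}))$. Here and below, such an expression means the plain expectation when $\zeta=0$. The *Parisi functional* is

$$P(S,\gamma)=\Phi(0,0)-\tfrac12\int_0^rs\gamma(s)\,ds. \tag{6}$$

We need a recursion that contains both $F$ and $P$. Fix $0=\zeta_0\le\dots\le\zeta_K=\beta$ and put $\theta_k=\zeta_{k+1}-\zeta_k$. Unless otherwise stated, $k$ runs from $0$ to $K-1$. A *chain* is a sequence $C=(C_k)$ of symmetric $S\times S$ matrices with $0=:C_{-1}\preceq C_0\preceq\dots\preceq C_{K-1}$. Let $\xi_k$ be independent standard Gaussian vectors, and let $Y_k\in R^S$ be a linear function of $\xi_k$ with covariance $C_k-C_{k-1}$. Define convex functions on $R^S$ by

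$$\psi_{K-1}(y)=\beta^{-1}\log\sum_xe^{\beta y(x)},\qquad\psi_{k-1}(y)=\zeta_k^{-1}\log E\,e^{\zeta_k\psi_k(y+Y_k)}.$$

For $a\in R^S$ put

$$y_{-1}=a-\tfrac\beta2\operatorname{diag}C_{K-1},\qquad y_k=y_{k-1}+Y_k,\qquad\Lambda(a,C)=\psi_{-1}(y_{-1}).$$

The *tilted law* of $(\xi_0,\dots,\xi_{K-1},X)$, with $X\in S$, has the following density relative to Gaussian measure times counting measure:

$$\prod_ke^{\zeta_k(\psi_k(y_k)-\psi_{k-1}(y_{k-1}))}\cdot e^{\beta(y_{K-1}(x)-\psi_{K-1}(y_{K-1}))}=\exp\Big(\beta y_{K-1}(x)-\sum_k\theta_k\psi_k(y_k)\Big). \tag{7}$$

The factors on the left are the successive transition densities. The right side is log-concave in $\xi$ for each fixed $x$.

For the rest of this section, expectations refer to the tilted law, and $E_k$ denotes conditioning on $\xi_0,\dots,\xi_k$. Given these variables, let $u_k$ and $\Sigma_k$ be the mean and covariance of $X$, and let $X^k$ be a conditionally independent copy of $X$. Put $u_K=X$, $\Sigma_K=0$, $R_k=X^TX^k$, and

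$$J_k=\sum_{x,x'\in S}\partial_x\partial_{x'}\psi_k(y_k)\,xx'^T.$$

The first two lemmas are forms of Guerra's computation [9].

**LEMMA 2.1.** *We have*

$$\zeta_{k+1}\Sigma_k\preceq J_k\preceq\beta\Sigma_k. \tag{8}$$

*Along any continuously differentiable path of vectors $a$ and chains $C$,*

$$\frac{d}{dt}\Lambda(a,C)=E\,\dot a(X)-\frac12\sum_k\theta_kE\,\dot C_k(X,X^k). \tag{9}$$

*Proof.* Let $p_K\in R^S$ be the indicator vector of $X$, and let $p_k=E_kp_K$. Differentiating the recursion gives, by backward induction,

$$\nabla\psi_k(y_k)=p_k,\qquad\nabla^2\psi_k(y_k)=\sum_{j=k+1}^K\zeta_jE_k\big[(p_j-p_{j-1})(p_j-p_{j-1})^T\big].$$

This implies (8). By Gaussian integration by parts, the derivative of $\psi_{-1}$ with respect to the covariance of $Y_k$ is

$$\tfrac12E\big[\nabla^2\psi_k(y_k)+\zeta_kp_kp_k^T\big]=\tfrac12E\Big[\beta p_Kp_K^T-\sum_{j=k}^{K-1}\theta_jp_jp_j^T\Big].$$

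Pair this with $\dot C_k-\dot C_{k-1}$ and sum over $k$. The resulting term $\frac\beta2E\dot C_{K-1}(X,X)$ cancels against the diagonal term in $y_{-1}$, and (9) follows. □

**LEMMA 2.2.** *For every order parameter $\gamma$, we have $F(S)\le P(S,\gamma)\le F(S)+\beta$.*

*Proof.* Write $\gamma=\zeta_k$ on $(q_{k-1},q_k)$ for $0\le k\le K$, where $0=q_{-1}\le\dots\le q_K=r$. Put $a_0=h+\beta r^2/4$. Then $F(S)=\Lambda(a_0,(R^2/2)_k)$. Since $\Phi(q_{K-1},z)=\Phi(r,z)+\beta r(r-q_{K-1})/2$, we also have $\Lambda(a_0,(q_kR)_k)=\Phi(0,0)-\beta r^2/4$. Summation by parts in (6) gives

$$P(S,\gamma)=\Lambda(a_0,(q_kR)_k)+\tfrac14\sum_k\theta_kq_k^2. \tag{10}$$

Apply (9) to $C_k=(1-t)R^2/2+tq_kR$ to obtain

$$P(S,\gamma)-F(S)=\tfrac14\int_0^1\sum_k\theta_kE(R_k-q_k)^2dt\in[0,\beta].\qquad\square$$

Now fix an integer $L\ge2$ and take

$$\ell=L^7,\qquad K=L\ell,\qquad\theta=\beta/K,\qquad\zeta_k=k\theta.$$

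In the next three lemmas $a$ is arbitrary, and $C$ is any chain such that

$$C_k-C_{k-1}\succeq\theta^{-2}R\quad\text{for all }k. \tag{11}$$

Put $\eta_k=E\|\Sigma_k\|$. The next lemma is a variant of the principle that a weak Gaussian field makes covariances small (cf. [8]).

**LEMMA 2.3.** *We have $\sum_k\eta_k\le2$.*

*Proof.* By (11) we may take $\xi_k=(\xi_k',g_k)$ and $Y_k(x)=Y_k'(x)+\theta^{-1}x^Tg_k$, where $Y_k'$ depends only on $\xi_k'$. Write the transition density of $\xi_k$ relative to Lebesgue measure as $e^{-U}$. Integration by parts in $g_k$ gives

$$I-\zeta_k\theta^{-2}E_{k-1}J_k=E_{k-1}\nabla_{g_k}^2U=E_{k-1}\big[\nabla_{g_k}U\,\nabla_{g_k}U^T\big]\succeq0.$$

By (8), $E_{k-1}\Sigma_k\preceq I/(k(k+1))$ for $1\le k<K$. This also holds for $k=K$. The law of total covariance now yields

$$\eta_{k-1}\le\frac1{k(k+1)}+E\|u_k-u_{k-1}\|^2\qquad(1\le k\le K).$$

Each term on the right has sum at most 1. □

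Divide $\{0,\dots,K-1\}$ into consecutive blocks $I_1,\dots,I_L$ of length $\ell$. Put

$$\bar u_i=\frac1\ell\sum_{k\in I_i}u_k,\qquad\chi_i=X^T\bar u_i,\qquad\rho_i(x)=E[\chi_i\mid X=x],$$

and let all three be zero for $i=0$. The following lemma is the key step.

**LEMMA 2.4.** *For every $i$, we have $\|\chi_i-\rho_i(X)\|_2^2\le2L/\ell$.*

*Proof.* Fix $x\in S$ and $i\ge1$. On the right side of (7), replace $\psi_k(y_k)$ by $\psi_k(y_k+tR(x,\cdot))$ for each $k\in I_i$. The result is jointly log-concave in $(t,\xi)$. By (F1), its Gaussian integral is log-concave in $t$. The second derivative of its logarithm at $t=0$ is therefore nonpositive, which says that

$$\operatorname{Var}\Big(\theta\sum_{k\in I_i}x^Tu_k\,\Big|\,X=x\Big)\le\theta\sum_{k\in I_i}E[x^TJ_kx\mid X=x].$$

Average over $x$ and use (8) and Lemma 2.3. This gives $\theta^2\ell^2\|\chi_i-\rho_i(X)\|_2^2\le2\theta\beta$, and $\beta/\theta=L\ell$. □

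We turn the functions $\rho_i$ into a chain. Put $w_0=0$, and for $1\le i\le L$ let $w_i=\max_{0\le j<i}\rho_j$ and $d_i=w_i-w_{i-1}\ge0$. For $k\in I_i$ define

$$\kappa_k(x,y)=\sum_{j=1}^i\min\{d_j(x),d_j(y)\},\qquad v_k(x)=\kappa_k(x,x)=w_i(x).$$

Each minimum is a positive semidefinite kernel, so $\kappa$ is a chain. It depends continuously on $(a,C)$, and $0\le\kappa_k(x,y)\le v_k(x)\le r$.

**LEMMA 2.5.** *We have*

$$\frac1K\sum_kE(R_k-v_k(X))^2\le\frac{24}L,\qquad\frac1K\sum_kE\big[v_k(X)-\kappa_k(X,X^k)\big]\le\frac8L. \tag{12}$$

*Proof.* We first show that $\chi_i$ is nearly increasing in $i$. For $j\le k$,

$$X^T(u_k-u_j)=\|u_k-u_j\|^2+u_j^T(u_k-u_j)+(X-u_k)^T(u_k-u_j).$$

The last two terms have $L^2$ norms at most $\sqrt{\eta_j}$ and $2\sqrt{\eta_k}$. The same argument applies with $u_j$ replaced by zero. Averaging over two blocks and using Lemma 2.3, we get $\|(\chi_{i'}-\chi_i)_+\|_2\le3\sqrt{2/\ell}$ for $0\le i'<i$. Moreover,

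$$|w_i(X)-\chi_{i-1}|\le\sum_{j<i}|\rho_j(X)-\chi_j|+\sum_{j<i-1}(\chi_j-\chi_{i-1})_+.$$

Lemma 2.4 therefore gives $\|w_i(X)-\chi_{i-1}\|_2\le6L^{-2}$.

For $k\in I_i$ write

$$R_k-v_k(X)=X^T(X^k-u_k)+X^T(u_k-\bar u_{i-1})+(\chi_{i-1}-w_i(X)).$$

The first term has second moment at most $\eta_k$. The second has second moment at most 1 if $i=1$, and at most $\sum_{j\in I_{i-1}\cup I_i}E\|u_{j+1}-u_j\|^2$ otherwise. The average of these last bounds over $k$ is at most $3/L$. Hence the first expression in (12) is at most $3(2/K+3/L+36L^{-4})\le24/L$.

For the second inequality, let $k\in I_i$. Then

$$v_k(X)-\kappa_k(X,X^k)\le\sum_{j\le i}|d_j(X)-d_j(X^k)|\le2L\sum_{j<i}|\rho_j(X)-\rho_j(X^k)|.$$

For $j<i$, the vector $\bar u_j$ is determined by $\xi_0,\dots,\xi_k$. Thus $(X,\bar u_j)$ and $(X^k,\bar u_j)$ have the same law, and $\|(X-X^k)^T\bar u_j\|_2^2\le2\eta_k$. By Lemma 2.4,

$$\|\rho_j(X)-\rho_j(X^k)\|_2\le2\sqrt2L^{-3}+\sqrt{2\eta_k}.$$

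The average of $\sqrt{2\eta_k}$ is at most $2L^{-4}$, and the second inequality follows. □

We can now prove the main result of this section. Its error terms do not depend on $n$, $S$ or $h$.

**THEOREM 2.1.** *Let $S$ be a nonempty finite subset of the sphere $\|x\|^2=r$, where $0<r\le1$. Let $h:S\to R$, $\beta>0$, and let $L\ge2$ be an integer. There are a partition of $S$ into at most $4^L$ sets $S_i$ and order parameters $\gamma_i$ such that*

$$F(S)-\sqrt{2L}-\frac{2L}\beta\ \le\ \max_iP(S_i,\gamma_i)\ \le\ F(S)+\frac{15\beta}L+\frac{L^{24}}\beta.$$

*Proof.* For any partition into at most $4^L$ sets, (F2) gives $F(S)\le\max_iF(S_i)+\sqrt{2L}+2L/\beta$. The left inequality thus follows from Lemma 2.2.

For $t\in[0,1]$ and a chain $Q$, put

$$C_k=(1-t)R^2/2+\theta^{-2}(k+1)R+(1+R)Q_k.$$

By the Schur product theorem, $C$ is a chain satisfying (11). With $\kappa$ and $v$ computed from $(a,C)$, consider the differential equation

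$$\dot Q_k=\kappa_k,\qquad\dot a=\theta\sum_k\big(\tfrac14v_k^2+\tfrac12v_k\big),\qquad Q(0)=0,\quad a(0)=a_0. \tag{13}$$

Its right side is bounded and continuous. Extend it to all $Q$ by projecting onto the closed convex cone of chains. Peano's theorem gives a solution on $[0,1]$, and $Q(t)$ remains a chain because it is an integral of chains. By (9) and (12),

$$\frac d{dt}\Lambda(a,C)=\theta\sum_kE\Big[\tfrac14(R_k-v_k(X))^2+\tfrac12(1+R_k)\big(v_k(X)-\kappa_k(X,X^k)\big)\Big]\le\frac{14\beta}L.$$

By (9), deleting the terms $\theta^{-2}(k+1)R$ changes $\Lambda$ by at most $K^3/(2\beta)$. Delete them at both ends of the path. Writing $a,Q$ for the values at $t=1$, we obtain

$$\Lambda\big(a,((1+R)Q_k)_k\big)\le F(S)+14\beta/L+L^{24}/\beta. \tag{14}$$

For each $x$, the sequence $Q_k(x,x)=\int_0^1v_k(x)\,dt$ is nondecreasing, constant on blocks, and contained in $[0,r]$. Round it up to multiples of $r/L$, and partition $S$ according to the rounded sequence. There are at most $\binom{2L}L\le4^L$ classes.

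Let $S'$ be a class, with rounded sequence $(q_k)$ and corresponding order parameter $\gamma$. On $S'\times S'$ we have $(1+R)Q_k\le(1+R)q_k$ entrywise. On $S'$, Jensen's inequality in (13) gives

$$a\ge a_0+\theta\sum_k\big(\tfrac14q_k^2+\tfrac12q_k\big)-\beta/L.$$

Restriction to $S'$ does not increase $\Lambda$. By (9), $\Lambda$ is nondecreasing in $a$ and nonincreasing in every entry of every $C_k$. Also, adding the constant $q_k$ to each $C_k$ lowers it by $\frac\theta2\sum_kq_k$. Hence the left side of (14) is at least

$$\Lambda_{S'}(a_0,(q_kR)_k)+\tfrac\theta4\sum_kq_k^2-\beta/L.$$

By (10), this equals $P(S',\gamma)-\beta/L$. □

**REMARK 2.1.** Suppose that $h$ is constant and a group of orthogonal maps acts transitively on $S$. Then (13) can be solved with $a$ and each $Q_k$ having constant entries, since the $\rho_i$ are then constant by symmetry. Only one class arises. Taking $S=\{\pm n^{-1/2}\}^n$, $\beta=\beta_0\sqrt n$ with $\beta_0$ fixed, and $L=\lceil n^{1/25}\rceil$ recovers Talagrand's theorem for the Sherrington–Kirkpatrick model without external field, with an error of order $n^{-1/25}$ per spin.

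## 3. The optimal value under a Gaussian perturbation

We keep the notation $S,r,h,\beta$. For a forecast $u$ and $x\in S$, put

$$e(s,x)=r-s-\|x-u_s\|^2.$$

For $X\in S$, condition (2) says that $\int_t^re(s,X)\,ds\ge0$ for all $t$. Our first lemma is a pathwise form of the control representation of Auffinger and Chen [1].

**LEMMA 3.1.** *Let $\gamma$ be an order parameter, and let $u$ be progressively measurable with values in the unit ball. Put $Z_s=W_s+\int_0^s\gamma u\,dt$ and $\pi(x)=\exp\beta(h(x)+x^TZ_r-\Phi(r,Z_r))\le1$. Almost surely, for all $x\in S$,*

$$\begin{aligned}h(x)+x^TW_r+\tfrac12\int_0^r\gamma\,e(s,x)\,ds={}&P(S,\gamma)+\int_0^r\nabla\Phi^TdW\\&-\tfrac12\int_0^r\gamma\|u-\nabla\Phi\|^2ds+\beta^{-1}\log\pi(x),\end{aligned} \tag{15}$$

*where $\nabla\Phi=\nabla\Phi(s,Z_s)$ has norm at most 1.*

*Proof.* Itô's formula and (5) give

$$\Phi(r,Z_r)=\Phi(0,0)+\int_0^r\nabla\Phi^TdW+\tfrac12\int_0^r\gamma\big(\|u\|^2-\|u-\nabla\Phi\|^2\big)ds.$$

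Substitute this into the definition of $\pi$ and use $2x^Tu_s-\|u_s\|^2=e(s,x)+s$. The gradient is an average of points of $S$, so its norm is at most 1. □

The next lemma constructs a nearly admissible system.

**LEMMA 3.2.** *Let $B\ge2$ be an integer, $N=B^2$, and $|S|\le(5N)^n$. If $n$ exceeds a bound depending only on $B$, there is a process $u$ in the unit ball, progressively measurable in the natural filtration of a Brownian motion $W$, with the following property. With probability at least $1/2$, we have $\|W_r\|\le2\sqrt n$ and some $x\in S$ satisfies*

$$h(x)+x^TW_r\ge M(S)-O\Big(\frac{\log B}B\sqrt n\Big),\qquad\min_{0\le t\le r}\int_t^re(s,x)\,ds\ge-O(1/B). \tag{16}$$

*Proof.* Take $\beta=B\sqrt n$. In this proof, $o(\sqrt n)$ denotes a term whose ratio to $\sqrt n$ tends to zero in probability for fixed $B$, uniformly in $r,S,h$.

*Step 1: an extremal subset.* Let $\mu$ be the law of a maximizer of $h+H$ on $S$, with ties broken in a fixed order. For $\mu(S')>0$ put $\lambda(S')=\log(1/\mu(S'))$. The difference between the maxima over $S$ and over $S'$ is $\sqrt2$-Lipschitz and vanishes with probability at least $\mu(S')$. By (F2),

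$$M(S')\ge M(S)-2\sqrt{\lambda(S')}.$$

Put $s_j=jr/N$. Let $\Gamma$ be the compact convex set of order parameters that take a constant value $\gamma_j\in[\beta/N,\beta]$ on each interval $(s_{j-1},s_j)$. Choose $S'\subset S$ and $\gamma\in\Gamma$ to minimize $P(S',\gamma)+\lambda(S')$. By Lemma 2.2 and (4),

$$M(S)-2\sqrt{\lambda(S')}+\lambda(S')\le P(S',\gamma)+\lambda(S')\le P(S,\gamma)\le M(S)+2\beta.$$

Hence $\lambda(S')=O(\beta)$, and

$$P(S',\gamma)\ge M(S)-o(\sqrt n). \tag{17}$$

*Step 2: the forecast.* Let $\Phi$ belong to $(S',\gamma)$. Solve

$$dZ_s=\gamma(s)u_s\,ds+dW_s,\qquad u_s=\nabla\Phi(s,Z_s),\qquad Z_0=0.$$

The drift is Lipschitz, so the solution is strong. Given the path, draw $X\in S'$ with probabilities $\pi(x)$. Put $\Phi_j=\Phi(s_j,Z_{s_j})$.

By Girsanov's theorem, $Z$ has density $\exp\sum_j\gamma_j(\Phi_j-\Phi_{j-1})$ relative to Wiener measure. Its standardized increments over the intervals $(s_{j-1},s_j)$, together with $X$, therefore follow a tilted law (7). In particular, (F2) applies conditionally on $X$, and each $\Phi_j$ is a 1-Lipschitz function of these increments. Itô's formula gives

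$$\Phi_j-\Phi_{j-1}=\tfrac12\gamma_j\int_{s_{j-1}}^{s_j}\|u_s\|^2ds+\int_{s_{j-1}}^{s_j}u^TdW. \tag{18}$$

The process $u_s$ is the conditional mean of $X$ at time $s$, and $du=\nabla^2\Phi\,dW$. Hence $E\int_0^r\|\nabla^2\Phi\|^2ds\le1$. By (8), with $s$ inserted into the partition, the conditional covariance of $X$ is at most $(N/\beta)\nabla^2\Phi$. It follows that $E\int_0^r|(X-u_s)^Tu_s|\,ds\le(N/\beta)^{1/2}$. Since $e(s,X)-(\|u_s\|^2-s)=2(X-u_s)^Tu_s$, we have

$$\beta\int_0^r\big|e(s,X)-(\|u_s\|^2-s)\big|\,ds=o(\sqrt n). \tag{19}$$

*Step 3: varying the order parameter.* For $\gamma'\in\Gamma$ put

$$\Psi(\gamma')=\sum_j\Big(1-\frac{\gamma_j}{\gamma_j'}\Big)(\Phi_j-\Phi_{j-1})-\tfrac12\int_0^rs(\gamma'-\gamma)\,ds.$$

We claim that, for every $S''\subset S'$,

$$\big(\mu(S'')/\mu(S')\big)^\beta\le E\big[1_{\{X\in S''\}}e^{\beta\Psi(\gamma')}\big]. \tag{20}$$

We may assume $\mu(S'')>0$. Let $\Phi'$ belong to $(S'',\gamma')$, and put $\delta_j=\Phi'(s_j,Z_{s_j})-\Phi_j$. With $E_j$ denoting conditioning at time $s_j$, the recursion for $\Phi'$ reads

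$$e^{\gamma_j'\delta_{j-1}}=E_{j-1}\exp\Big(\gamma_j'\big[\delta_j+(1-\gamma_j/\gamma_j')(\Phi_j-\Phi_{j-1})\big]\Big).$$

Raise this to the power $\beta/\gamma_j'\ge1$, apply Jensen's inequality, and iterate. Since $e^{\beta\delta_N}=\pi(S'')$, the right side of (20) is at least $\exp\beta(P(S'',\gamma')-P(S',\gamma))$. The minimality in Step 1 now proves (20).

For $0\le i\le N$, let $\hat\gamma^i$ equal $\beta/N$ before $s_i$ and $\beta$ after $s_i$. Put

$$\Psi_i=\Psi\big(\gamma+N^{-5}(\hat\gamma^i-\gamma)\big),\qquad S_i=\{x\in S':E[\Psi_i\mid X=x]<-3\beta N^{-6}\}.$$

The function $\Psi_i$ is $2N^{-3}$-Lipschitz. By (20) and the conditional form of (F2),

$$\mu(S_i)/\mu(S')\le\exp(-\beta N^{-6}).$$

Apply (20) again, with $\gamma'=\gamma$ and $S''=S'\setminus\bigcup_iS_i$. The probability that $X\in S''$ is at least

$$\big(1-(N+1)e^{-\beta N^{-6}}\big)^\beta,$$

which tends to 1. Conditional concentration then gives $\Psi_i\ge-3\beta N^{-6}-o(\sqrt n)$ for every $i$.

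Insert (18), use the inequality $(1-\gamma/\gamma')\gamma\le\gamma'-\gamma$, multiply by $N^5$, and apply (19). We obtain

$$\tfrac12\int_0^r(\hat\gamma^i-\gamma)\,e(s,X)\,ds\ge-3\beta/N-o(\sqrt n). \tag{21}$$

*Step 4: conclusion.* With probability at least $1-e^{-n}$, we have $\pi(X)\ge e^{-n}/|S|$. Combine (15) for $S'$ with (17) and (21). With probability tending to 1, for all $i$,

$$h(X)+X^TW_r+\tfrac12\int_0^r\hat\gamma^ie(s,X)\,ds\ge M(S)-O\Big(\frac{\log B}B\sqrt n\Big).$$

Since $|e|\le4$ and $\beta/N=\sqrt n/B$, the case $i=N$ gives the first inequality in (16).

Next, $h(X)\le M(S)$, and $\|W_r\|\le2\sqrt n$ with probability tending to 1. The other cases therefore give $\beta\int_{s_i}^re(s,X)\,ds\ge-O(\sqrt n)$. The mesh is at most $1/N$, so the second inequality in (16) follows. □

We are ready to prove the main theorem.

**THEOREM 3.1.** *For every $\varepsilon>0$ there is $n_0(\varepsilon)$ with the following property. If $n\ge n_0(\varepsilon)$, $T$ is a nonempty compact subset of the unit ball of $R^n$, and $f:T\to R$ is continuous, then*

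$$\Big|\,E\min_{x\in T}\Big\{f(x)+\tfrac12x^TGx\Big\}-\inf E\big[f(X)+X^TW_\tau\big]\Big|\le\varepsilon\sqrt n,$$

*where the infimum is over all admissible systems for $T$.*

*Proof.* By the symmetry of $G$ and $W$, it suffices to compare

$$M^*=E\max_T(-f+H)\qquad\text{and}\qquad V^*=\sup E[-f(X)+X^TW_\tau].$$

Fix a large integer $B$, and put $N=B^2$ and $\beta=B\sqrt n$. We show that $|M^*-V^*|=O(B^{-1/4}\sqrt n)$ once $n$ exceeds a bound depending only on $B$.

*Discretization.* On each sphere of radius $j/(2N)$, $1\le j\le2N$, choose a $1/(2N)$-net with at most $(5N)^n$ points. Keep the net points $y$ within distance $1/N$ of $T$, and put

$$h(y)=\max\{-f(x):x\in T,\ \|x-y\|\le1/N\}.$$

Let $S_r$ be the set of retained points of squared norm $r$, omitting empty sets. We have $|H(x)-H(y)|\le\|G\|\,\|x-y\|$ in the ball, and $E\|G\|=O(\sqrt n)$. Hence (F2) gives

$$\big|M^*-\max_rM(S_r)\big|=O\big(\sqrt n/N+\sqrt{\log N}\big). \tag{22}$$

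*Upper bound for $V^*$.* Apply Theorem 2.1 to every $S_r$, with $L=N$. By (4) and (22), we obtain at most $2N4^N$ classes, each with an order parameter whose Parisi functional is at most $M^*+O(B^{-1}\sqrt n\log B)$.

Take an admissible system. Let $y$ be a net point nearest to $X$, and put $r=\|y\|^2$. Then $h(y)\ge-f(X)$ and $|r-\tau|\le2/N$. Condition (2) implies $\int_t^re(s,y)\,ds\ge-O(1/N)$ for all $t\le r$. Every order parameter is nondecreasing with values in $[0,\beta]$, so

$$\int_0^r\gamma\,e(s,y)\,ds\ge-O(\beta/N).$$

Identity (15) holds simultaneously for all classes; use it for the class containing $y$. Its last two terms are nonpositive. The stochastic integrals have quadratic variation at most 1, so their maximum over all classes has expectation $O(\sqrt N)$. Thus

$$E[h(y)+y^TW_r]\le M^*+O(B^{-1}\sqrt n\log B).$$

For each of the $2N$ possible values of $r$, Doob's inequality gives $E\sup_{|s-r|\le2/N}\|W_s-W_r\|^4=O(n^2/N^2)$. Summing over these values and using $\|X-y\|\le1/N$, we get

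$$E|X^TW_\tau-y^TW_r|=O(N^{-1/4}\sqrt n).$$

Therefore $V^*\le M^*+O(B^{-1/2}\sqrt n)$.

*Lower bound for $V^*$.* Apply Lemma 3.2 to a set $S_r$ attaining the maximum in (22). On the event of that lemma, take the first point satisfying (16) in a fixed order, and replace it by a point $X\in T$ attaining the maximum in the definition of $h$. The event and $X$ are determined by $W$ on $[0,r]$.

Condition on this event and use (F3), which gives $E\|W_r-\tilde W_r\|\le2$. For a number $\nu=O(1/B)$ we now have, almost surely,

$$\big|\|X\|^2-r\big|\le\nu,\qquad\int_t^r\|X-u_s\|^2ds\le\tfrac12(r-t)^2+\nu\quad(0\le t\le r),$$

and also

$$E[-f(X)+X^T\tilde W_r]\ge M^*-O(B^{-1}\sqrt n\log B). \tag{23}$$

It remains to remove $\nu$. We may assume $\nu\le2$. Put $\alpha=\nu+\sqrt{2\nu}$, so that $\alpha\ge2\nu$. If $r\le\alpha$, take $X$ and $u$ constantly equal to a minimizer of $f$. This system is admissible and loses at most $\sqrt{\alpha n}$ compared with the left side of (23).

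Otherwise put $r'=r-\alpha$ and $q=r'/r$, and speed up time. Before $r'$, use the Brownian motion $\sqrt q\,\tilde W_{s/q}$ and the forecast $u_{s/q}$. After $r'$, continue the Brownian motion independently and use the forecast $X$. We have $\tau\ge r'+\alpha-\nu$. For $t\le r'$ and $z=r'-t$, twice the integral in (2) is at most

$$z^2/q+2\nu\le z^2+\alpha z+2\nu\le(z+\alpha-\nu)^2\le(\tau-t)^2.$$

For $t>r'$ the integral vanishes, so the new system is admissible. Its value is $E[-f(X)+\sqrt q\,X^T\tilde W_r]$, which again loses at most $\sqrt{\alpha n}$. Hence $V^*\ge M^*-O(B^{-1/4}\sqrt n)$. □

For problem (1) we obtain the following result, in which $D$ may be indefinite.

**THEOREM 3.2.** *Let $\varepsilon,\sigma>0$ and $n\ge n_0(\varepsilon)$.*

*(i) If $\Delta(A,b)$ is nonempty and lies in the unit ball, then, with probability at least $1-2e^{-\varepsilon^2n}$,*

$$\big|\varphi(D+\sigma G,A,c,b)-\inf E\,f(X,c+\sigma W_\tau,D)\big|\le2\varepsilon\sigma\sqrt n,$$

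*where the infimum is over admissible systems for $\Delta(A,b)$.*

*(ii) Suppose that $\Delta(A,b)$ is unbounded and that condition (a) holds. Put*

$$\lambda_\sigma=\inf E\big[\tfrac12X^TDX+\sigma X^TW_1\big],$$

*where the infimum is over admissible systems for $\{x:Ax\ge0,\ \|x\|=1\}$. If $\lambda_\sigma\ge2\varepsilon\sigma\sqrt n$, then, with probability at least $1-e^{-\varepsilon^2n}$, the function $\varphi$ is finite and continuous at $(D+\sigma G,A,c,b)$. If $\lambda_\sigma\le-2\varepsilon\sigma\sqrt n$, then, with at least the same probability, its value there is $-\infty$.*

*Proof.* For (i), apply Theorem 3.1 to $f(\cdot,c,D)/\sigma$ and use (F2).

For (ii), apply the same argument to $x^TDx/(2\sigma)$ on the unit vectors of the recession cone. In the first case, $D+\sigma G$ satisfies (b) with the stated probability. A feasible problem satisfying (b) has a solution [19, Lemma 2.4], and continuity follows from Tam's criterion. In the second case, with the stated probability there is a recession direction $x$ with $x^T(D+\sigma G)x<0$, along which the objective tends to $-\infty$. □

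We finish by comparing these results with the known formulas. On the cube, one order parameter suffices, and the martingale formulas of [13, 5] involve the forecast only through expectations. Neither simplification is possible in general.

**EXAMPLE 3.1.** Let $S_1$ consist of exponentially many unit vectors of $R^n$ with pairwise scalar products at most $1/10$. Then $\alpha=\sqrt{\log|S_1|}$ has order $\sqrt n$. Add one further unit vector $x_0$ to form $S$, and put $h=0$ on $S_1$ and $h(x_0)=\alpha$. By (F2), $M(S)\le\alpha+1$.

At time zero, choose between two strategies.

- With probability $3/4$, take $X=u_s=x_0$.
- With probability $1/4$, let $X$ maximize $x^TW_{3/4}$ over $S_1$. Take $u_s=0$ before time $3/4$ and $u_s=X$ afterwards.

Then $Ee(s,X)\ge0$ for every $s$, so (2) holds in expectation. By the Sudakov–Fernique inequality, the second strategy has value at least $(\sqrt{1.35}-o(1))\alpha$. Hence $E[h(X)+X^TW_1]\ge1.03\alpha$ for large $n$. Theorem 3.1 would therefore be false if (2) were required only in expectation.

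Taking expectations in (15) also gives $P(S,\gamma)\ge1.03\alpha$ for every $\gamma$. For $\beta=100\alpha$, however, (4) gives $F(S)\le1.01\alpha+2$. Thus the partition in Theorem 2.1 cannot be omitted.

## 4. Concluding remarks

We have expressed the effect of a Gaussian perturbation of the quadratic term through a perturbation of the linear term. The only trace of the matrix perturbation is the forecast condition (2), which is the same for every problem. A bounded feasible region of radius $\varrho$ reduces to the unit ball by scaling, with the error multiplied by $\varrho^2$.

Some questions remain open. The error in Theorem 3.1 is additive, so the theorem gives no relative accuracy on sets where the perturbation itself has effect $o(\sqrt n)$. We give no efficient method for evaluating the control problem. On unbounded regions, Theorem 3.2 decides finiteness and continuity outside the stated window, but does not give the finite value. Finally, errors in $A$ that are independent of $G$ can be handled by conditioning, but it is natural to ask whether they too can be replaced by perturbations of $c$ and $b$.
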